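\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsthm,amsmath,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1, #2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\rs}{\rho^\star}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

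\title{Beyond Strong Convexity in Certified Stopping:\\
Langevin SGD Can Stop Near Its True Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent stopping rules for stochastic gradient descent (SGD) certify accuracy using a known strong-convexity constant or a known domain diameter, and they can stop long after the algorithm has converged. We remove both limitations for SGD with injected Gaussian noise, that is, stochastic gradient Langevin dynamics. We construct observable confidence sequences for the Wasserstein and Kullback--Leibler errors of the iterates. They are valid for convex, possibly nonsmooth objectives, without any information on curvature, tails, or the location of the minimizer. On every instance and from every starting point, the resulting rule certifies accuracy $\varepsilon$ within a factor $O(\log d\,\log(1/\varepsilon))$ of the number of iterations that the algorithm actually needs in dimension $d$. The rule compares runs with restarted copies that share their Gaussian noise. Two structural theorems justify it. First, convexity rules out false convergence: if a run and its restart agree up to a universal tolerance, then the Langevin diffusion converges exponentially, with explicit dimension-free constants. Second, for a convex potential, trajectories driven by the same noise merge at a rate comparable to the spectral gap. Together, these results give a finite-sample, nearly instance-optimal burn-in diagnostic for log-concave sampling.
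\end{abstract}


\section{Introduction}
\label{sec:intro}

A stochastic gradient method does not report its own error, so its user must decide when to stop from indirect evidence. Aolaritei, L\'evy, Bach and Jordan \cite{albj} recently cast this decision as a problem of sequential inference. For strongly convex SGD, they built observable bounds on the distance to the optimizer and on the suboptimality that hold at all times simultaneously. Stopping when such a bound reaches the target accuracy is statistically valid, and in their experiments it saves orders of magnitude over worst-case horizons.

Two limitations remain. The certificates take the strong-convexity constant as an input, and their predecessors for general convex objectives \cite{aj} take the diameter of the domain. The user must therefore know in advance how strongly the problem confines the iterates. In addition, the certificates stay far above the true error, and \cite{albj} closes by asking whether this gap can be reduced. An ideal rule would need no such constant, and would stop at about the time at which the algorithm has really converged.

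We study this ideal for SGD with injected Gaussian noise, known as stochastic gradient Langevin dynamics (SGLD) \cite{wt}. This is the stochastic gradient method for the entropy-regularized version of a convex problem, whose solution is the Gibbs distribution of the objective. For SGLD, the stopping problem is the burn-in problem of Markov chain Monte Carlo, where the same two limitations are long-standing. Convergence theorems involve constants that are rarely known and often pessimistic. Empirical diagnostics respond to the actual run, but have no finite-sample guarantee. We therefore ask:

\begin{center}
\emph{Under convexity alone, can convergence be certified almost as soon as it occurs?}
\end{center}

There are two obstacles. A run sees a tiny part of a high-dimensional space, so it may look stable while being far from its limit. Conversely, a test strict enough to exclude this may keep failing long after convergence. We show that convexity removes both obstacles for one simple test: restart the algorithm from its initial point, give the restarted copy the same Gaussian noise as the original run, and check whether the two come together.


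\subsection{Problem formulation}
\label{subsec:problem}

Let $f:\R^d\to\R$ and consider the problem
\[
    \min_{\rho}\ \int f\,d\rho+\int\rho\log\rho
\]
over probability densities on $\R^d$. Its optimizer is $\rs\propto e^{-f}$, and the suboptimality of $\rho$ equals $\KL(\rho\,\|\,\rs)$. From a deterministic point $x_0$, SGLD computes
\begin{equation}
\label{eq:sgld}
    x_{k+1}=x_k-\eta\,g(x_k,\zeta_k)+\sqrt{2\eta}\,Z_k,\qquad k\ge0,
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors. We write $\rho_k$ for the law of $x_k$.

\begin{assumption}[Convexity]
\label{as:convex}
The function $f$ is convex and $e^{-f}$ is integrable. There are known $\beta,\Lambda\ge0$ such that, for all $x,y$ and every subgradient $\nabla f(x)$,
\[
    f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\frac\beta2\norm{y-x}^2+\Lambda\norm{y-x}.
\]
\end{assumption}

The inequality holds for the sum of a $\beta$-smooth and a $(\Lambda/2)$-Lipschitz convex function. This covers logistic regression, the lasso, and the support vector machine objective of \cite{albj}.

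\begin{assumption}[Stochastic gradients]
\label{as:gradients}
The $\zeta_k$ are i.i.d.\ and independent of the Gaussian noise. For every $x$, the vector $\nabla f(x)\coloneqq\E g(x,\zeta)$ is a subgradient of $f$ at $x$. There are known $\sigma,G$ such that $\E\norm{g(x,\zeta)-\nabla f(x)}^2\le\sigma^2$ for every $x$, and $\norm{\nabla f(x_0)}\le G$.
\end{assumption}

\begin{assumption}[Stepsize]
\label{as:step}
The stepsize $\eta>0$ satisfies
\begin{equation}
\label{eq:kappa}
    \kappa\coloneqq\eta\bigl(G^2+2\sigma^2+3\beta d+6\Lambda^2\bigr)+3\Lambda\sqrt{2\eta d}\ \le\ 10^{-7}.
\end{equation}
\end{assumption}

The quantity $\kappa$ controls the discretization bias. For smooth objectives, taking $\kappa$ of order $\varepsilon$ gives the usual stepsize scaling $\eta\asymp\varepsilon/d$ \cite{dmm}.

The four known constants give no upper bound on the convergence time. They remain valid when $(f,g)$ is multiplied by any $c\in(0,1)$, although $\rs$ spreads out without bound as $c\to0$. No deterministic horizon is therefore valid under these assumptions. Our two performance measures are the counterparts of those in \cite{albj}.

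\medskip
\noindent\textbf{Squared distance to the optimizer.}
For the last iterate we use the squared Wasserstein distance $W_2^2(\rho_n,\rs)$.

\medskip
\noindent\textbf{Average suboptimality.}
For a run of length $2n$ we use
\[
    \bar F_n\coloneqq\frac1n\sum_{k=n+1}^{2n}\KL(\rho_k\,\|\,\rs).
\]
By convexity of the divergence, an iterate drawn uniformly from $x_{n+1},\dots,x_{2n}$ has a law whose suboptimality is at most $\bar F_n$.

\begin{definition}[Upper confidence sequence]
Random variables $U_n\in[0,\infty]$ form an upper confidence sequence for $\{Q_n\}$ at level $1-\alpha$ if $\Prob(\forall n\ge1:\ Q_n\le U_n)\ge1-\alpha$.
\end{definition}

We judge a stopping rule against the \emph{true convergence time} of the algorithm on the given instance,
\begin{equation}
\label{eq:truth}
    N^\star\coloneqq\inf\{k\ge1:\ \TV(\rho_k,\rs)\le1/5\}.
\end{equation}
By Pinsker's inequality, no iterate before $N^\star$ has suboptimality $2/25$ or less. Even a user who knew every $\rho_k$ could not choose a shorter horizon.


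\subsection{Contributions}

\begin{itemize}
\item[(i)] \textbf{Certified stopping near the ground truth.}
We construct observable confidence sequences for both performance measures under Assumptions~\ref{as:convex}--\ref{as:step} (Theorem~\ref{thm:cs}). For $\varepsilon\in[4\kappa,2/25]$, on every instance, the induced rule certifies suboptimality $\varepsilon$ for a run of length
\[
    O\bigl(N^\star\log(ed)\log(e/\varepsilon)\bigr)
\]
with probability at least $1-\alpha$ (Theorem~\ref{thm:main}). The implicit constant is universal. Counting all auxiliary runs, the number of gradient evaluations is still $N^\star$ times logarithmic factors.

\item[(ii)] \textbf{Absence of false convergence.}
We introduce a number $\Delta(t)\in[0,1]$ that measures the disagreement between the Langevin diffusion and a restarted copy at time scale $t$. If $\Delta(t)\le1/400$ for a single $t$, then the total variation error at every time $s$ is at most $2e^{-s/(11t)}$, and the Poincar\'e constant of $\rs$ is at most $11t$ (Theorem~\ref{thm:valid}).

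\item[(iii)] \textbf{Synchronization at the rate of the spectral gap.}
Two independent draws from $\rs$, evolved with the same noise, have mean squared distance at most $2d\,\trel\,e^{-t/(2\trel)}$ at time $t$, where $\trel$ is the Poincar\'e constant (Theorem~\ref{thm:sync}). The classical contraction estimate needs a positive lower bound on the Hessian. Ours applies even to piecewise linear objectives.
\end{itemize}

To our knowledge, no earlier diagnostic is both valid in finite samples over this class of targets and within logarithmic factors of the true convergence time on each of them.


\subsection{Related work}

\noindent\textbf{Stopping rules and convergence diagnostics.}
The formulation through confidence sequences, the two performance measures, and the question about the ground truth come from \cite{albj,aj}. In Monte Carlo practice, the usual tools are diagnostics such as that of Gelman and Rubin \cite{gr}, which can reveal a failure to converge but do not certify success. For general chains, deciding convergence is computationally hard \cite{bbm}, and no finite checklist of diagnostics certifies it \cite{smola}. The available positive results need other resources. Confidence intervals for the mixing time of a finite chain require a path long enough to visit every state \cite{hsu}. The spectral-gap certificates of \cite{hu} concern samplers with a learned transport proposal. Turning a Stein discrepancy \cite{gm} into a Wasserstein bound requires a contraction constant for the target.

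The closest diagnostics use couplings \cite{johnson,pw}. Our restarted pair is an instance of the lagged coupling of Biswas, Jacob and Vanetti \cite{bjv}, run with common Gaussian noise. Their bound on the distance to stationarity is an infinite sum of expectations, which finitely many simulations cannot bound from above without information on its tail. We prove that, under convexity, one bounded expectation suffices. Markovian couplings can also be slower than the spectral gap of the chain \cite{bk}. We prove that, under convexity, the simplest coupling loses at most a factor of order $\log(ed)$ in time.

\medskip
\noindent\textbf{Langevin dynamics for convex potentials.}
Nonasymptotic guarantees are expressed through a strong-convexity constant \cite{dalalyan}, the initial Wasserstein distance \cite{dmm}, a diameter \cite{at}, or the constant in a functional inequality \cite{chewi}. These quantities must be known in order to set a horizon. Our treatment of the discretization follows the convex-optimization analysis of Durmus, Majewski and Miasojedow \cite{dmm}.

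The proof of (ii) combines Gaussian isoperimetry \cite{borell,bl,bgl} with a weighted-norm form of Harris' theorem, as in \cite{hm}. It is a dynamic relative of E.~Milman's theorem that weak concentration of a log-concave measure implies a spectral gap \cite{milman09,milman11}. The hypothesis of that theorem concerns $\rs$, whereas ours concerns only a finite run from $x_0$. For (iii), qualitative synchronization results appear in \cite{fgs}, and Lyapunov exponents of planar reflected Brownian motion are computed in \cite{bcj}. Our argument uses the Helffer--Sj\"ostrand operator on vector fields \cite{hs}, whose link with the spectral gap is classical \cite{johnsen}. The step we add is to apply it to the second moment of the Jacobian of the flow.


\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:valid} proves that the restart test is valid for the diffusion, and Section~\ref{sec:sync} proves that it is efficient. Section~\ref{sec:observable} derives the confidence sequences and the stopping rule for SGLD. Proofs are in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:support} states the external results that they use.

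\medskip
\noindent\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $u_+=\max\{u,0\}$, and $A^r=\{x:\dist(x,A)\le r\}$. Total variation is $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$, and $\nu(h)=\int h\,d\nu$. The letter $Z$ denotes a standard Gaussian variable, with distribution function $\Phi$. The letter $C$ denotes universal constants, which may differ between occurrences.


\section{Convergence Certificates from a Restart}
\label{sec:valid}

We first work with the Langevin diffusion
\begin{equation}
\label{eq:sde}
    dX_t\in-\partial f(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
Only Assumption~\ref{as:convex} is needed in this section and the next, and no bound in them depends on $\beta$ or $\Lambda$. For each continuous path $B$ and initial point $x$, equation~\eqref{eq:sde} has a unique solution $\Psi_t(x)$ \cite{cepa}. Thus $\Psi_t$ is a random map that moves all initial points with the same noise. Let $P_t(x,\cdot)$ be the law of $\Psi_t(x)$, and let $\nu_t\coloneqq P_t(x_0,\cdot)$.

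The semigroup $P_t$ is self-adjoint on $L^2(\rs)$, with Dirichlet form $\int\norm{\nabla h}^2d\rs$ \cite{asz}. Its relaxation time $\trel$ is the best constant in the Poincar\'e inequality $\operatorname{Var}_{\rs}(h)\le\trel\int\norm{\nabla h}^2d\rs$. It is finite \cite{bobkov}, and $1/\trel$ is the spectral gap. The mixing time from $x_0$ is
\[
    \tmix\coloneqq\inf\{t>0:\ \TV(\nu_t,\rs)\le1/4\}.
\]
Convexity enters this section through three known properties.

\begin{lemma}[Gaussian comparison]
\label{lem:gauss}
Let $t>0$ and $x,y\in\R^d$.
\begin{itemize}
\item[(i)] For every path $B$, $\norm{\Psi_t(x)-\Psi_t(y)}\le\norm{x-y}$. Adding to $B$ an absolutely continuous path $h$ with $h(0)=0$ moves $\Psi_t(x)$ by at most $\sqrt{2t}\,\|\dot h\|_{L^2[0,t]}$.
\item[(ii)] For closed $A$ and $r\ge0$, $\;P_t(x,A^r)\ge\Phi\bigl(\Phi^{-1}(P_t(x,A))+r/\sqrt{2t}\bigr)$.
\item[(iii)] For Borel $A$, $\;P_t(y,A)\ge\Phi\bigl(\Phi^{-1}(P_t(x,A))-\norm{x-y}/\sqrt{2t}\bigr)$. In particular,
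\begin{equation}
\label{eq:smoothing}
    \TV\bigl(P_t(x,\cdot),P_t(y,\cdot)\bigr)\le\frac{\norm{x-y}}{\sqrt{4\pi t}}.
\end{equation}
\end{itemize}
\end{lemma}

Used one after the other, the last two properties turn information about one set into information about the whole space.

\begin{lemma}[A set that retains the process also attracts it]
\label{lem:trap}
Let $A$ be nonempty and closed, and suppose that $P_s(x,A)\ge\Phi(a)$ for every $x\in A$. Put $v(x)\coloneqq\dist(x,A)/\sqrt{2s}$. Then, for every $x\in\R^d$, the variable $v(\Psi_s(x))$ is stochastically dominated by $(v(x)-a+Z)_+$.
\end{lemma}

When $a>0$, the distance to $A$ is therefore dominated by a reflected random walk with negative drift. No distant region can hold the process, so $A$ cannot be a merely metastable set. The set need not be convex or bounded.

A restart reveals such a set. Define
\begin{equation}
\label{eq:delta}
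    D_t(x)\coloneqq\E\min\left\{1,\frac{\norm{\Psi_t(x)-\Psi_t(x_0)}}{2\sqrt t}\right\},
    \qquad
    \Delta(t)\coloneqq\int D_t\,d\nu_{2t}.
\end{equation}
In words, one trajectory starts from $x_0$ at time $0$, and a second starts from $x_0$ at time $2t$ and shares the noise of the first. The \emph{restart discrepancy} $\Delta(t)$ is their expected distance at time $3t$, rescaled and truncated.

\begin{theorem}[Absence of false convergence]
\label{thm:valid}
Suppose that $\Delta(t)\le1/400$ for some $t>0$. Then
\begin{align}
    \TV(\nu_s,\rs)&\le2\,e^{-s/(11t)}&&\text{for every }s\ge0,\label{eq:valid-tv}\\
    W_2^2(\nu_s,\rs)&\le127\,t\,e^{-s/(11t)}&&\text{for every }s\ge t.\label{eq:valid-w}
\end{align}
Moreover, $\trel\le11t$ and $\tmix\le23t$.
\end{theorem}

The proof applies Lemma~\ref{lem:trap} to the set $\{D_t\le1/20\}$ of points whose future resembles that of $x_0$. This set is used only in the analysis. Convexity cannot be dropped, because a potential may have a second and deeper well beyond the reach of the observed trajectories.


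\section{Synchronization at the Speed of Mixing}
\label{sec:sync}

It remains to show that the test is passed soon after convergence. This is not automatic. Mixing says that the two trajectories have nearly the same law, while the test asks that they be at nearly the same point. Brownian motion on a circle mixes, yet two copies with common noise keep their distance forever.

The distance between trajectories is governed by the Jacobian $J_t(x)\coloneqq\nabla\Psi_t(x)$. For smooth $f$ it solves $\dot J_t=-H(\Psi_t(x))J_t$, where $H\coloneqq\nabla^2f$. Mixing forces the mean of $J_t$ to decay, but cancellations alone could cause this. We need the decay of $M_t(x)\coloneqq\E[J_t(x)^\top J_t(x)]$, which satisfies
\begin{equation}
\label{eq:pde}
    \partial_tM_t=\mathcal LM_t-HM_t-M_tH,
    \qquad
    \mathcal L\coloneqq\sum_i\partial_i^2-\inner{\nabla f}{\nabla}.
\end{equation}
The first two terms act on each column of $M_t$ as the Helffer--Sj\"ostrand operator $\mathcal L-H$. By convexity, the last term can only speed up the decay in $L^2(\rs)$. It therefore suffices to show that $H-\mathcal L$ is coercive. We give a short proof of a form of this fact that is enough for our purposes; compare \cite{johnsen}. Call $f$ \emph{regular} if it is smooth and each of its derivatives of order at least two is bounded.

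\begin{lemma}[Poincar\'e inequality for vector fields]
\label{lem:vector}
Let $f$ be regular, and let $u:\R^d\to\R^d$ be smooth and bounded, with bounded first and second derivatives. Then
\[
    \int\norm u^2d\rs\le2\,\trel\,\mathcal E(u),
    \qquad
    \mathcal E(u)\coloneqq\int\bigl(\norm{\nabla u}^2+u^\top Hu\bigr)\,d\rs .
\]
\end{lemma}

The field $u$ need not be centered. Applying the lemma to~\eqref{eq:pde}, and removing regularity by approximation, gives the second structural theorem.

\begin{theorem}[Synchronization at the rate of the spectral gap]
\label{thm:sync}
Let $Y,Y'$ have law $\rs$, with $Y$, $Y'$ and $\Psi$ independent. For every $t\ge0$,
\[
    \E\norm{\Psi_t(Y)-\Psi_t(Y')}^2\le2\,d\,\trel\,e^{-t/(2\trel)} .
\]
\end{theorem}

To compare with the mixing time from $x_0$, we must exclude the possibility that a lucky starting point mixes much faster than $\trel$.

\begin{lemma}[Relaxation time and mixing time]
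\label{lem:times}
For every starting point, $\tmix<\infty$ and $\trel\le C\,\tmix$. For every $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that $\TV(\nu_s,\rs)\le\delta$ whenever $s\ge2\,\tmix+C_\delta\,\trel$.
\end{lemma}

\begin{theorem}[Decay of the restart discrepancy]
\label{thm:efficient}
For every $t>0$,
\begin{equation}
\label{eq:delta-upper}
    \Delta(t)\le2\,\TV(\nu_{t/2},\rs)+\sqrt{\frac{2d\,\trel}{t}}\;e^{-t/(8\trel)} .
\end{equation}
Consequently, there is a universal constant $C_0$ such that $\Delta(t)\le1/8000$ for all
\[
    t\ge t_{\mathrm{sync}}\coloneqq4\,\tmix+C_0\,\trel\log(ed),
\]
and $t_{\mathrm{sync}}\le C\,\tmix\log(ed)$.
\end{theorem}

By Theorems~\ref{thm:valid} and~\ref{thm:efficient}, the time $\inf\{t:\Delta(t)\le1/400\}$ lies between $\tmix/23$ and $C\,\tmix\log(ed)$.

\begin{remark}[The logarithmic term]
For $f(x)=\norm x^2/2$ we have $\trel=1$ and $\Psi_t(x)-\Psi_t(y)=e^{-t}(x-y)$. The two trajectories begin at a distance of order $\sqrt d$, so the term $\trel\log(ed)$ cannot be improved for this statistic. \hfill$\clubsuit$
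\end{remark}


\section{Observable Confidence Sequences and Certified Stopping}
\label{sec:observable}

We now return to the algorithm. The restart test measures distances on the scale $\sqrt t$. Under convexity, the discretization error grows no faster than this scale, so a single stepsize serves all horizons.

\begin{lemma}[Discretization]
\label{lem:disc}
Suppose Assumptions~\ref{as:convex}--\ref{as:step} hold, and couple~\eqref{eq:sgld} with~\eqref{eq:sde} through $\sqrt\eta\,Z_k=B_{(k+1)\eta}-B_{k\eta}$. For every $n\ge1$,
\[
    \E\norm{x_n-\Psi_{n\eta}(x_0)}^2\le\kappa n\eta,
    \qquad
    \bar F_n\le\frac{W_2^2(\rho_n,\rs)}{2n\eta}+\kappa .
\]
\end{lemma}

\subsection{Confidence sequences}

A \emph{pilot pair of scale $n$} consists of two runs of~\eqref{eq:sgld} from $x_0$. The first takes $3n$ steps with Gaussian vectors $Z_0,\dots,Z_{3n-1}$ and ends at $x_{3n}$. The second takes $n$ steps with $Z_{2n},\dots,Z_{3n-1}$ and fresh samples $\zeta$, and ends at $x'_n$. The score of the pair is
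\[
    S\coloneqq\min\left\{1,\frac{\norm{x_{3n}-x'_n}}{2\sqrt{n\eta}}\right\}.
\]
Fix $\alpha\in(0,1)$. At stage $j=1,2,\dots$, simulate
\[
    m_j\coloneqq\left\lceil8000\log\frac{j(j+1)}{\alpha}\right\rceil
\]
independent pilot pairs of scale $2^j$. The stage \emph{passes} if their average score is at most $1/800$. Let $N$ be the scale of the first stage that passes, with $N=\infty$ if none does. No further pilots are run after that stage. For $n\ge N$, define
\begin{equation}
\label{eq:cs}
    \widehat U^{\mathrm{dist}}_n(\alpha)\coloneqq2\kappa n\eta+254\,N\eta\,e^{-n/(11N)},
    \qquad
    \widehat U^{\mathrm{sub}}_n(\alpha)\coloneqq2\kappa+127\,e^{-n/(11N)},
\end{equation}
and set both bounds to $\infty$ for $n<N$. The bounds at index $n$ use only pilot pairs of scale at most $n$. In each bound, the first term accounts for discretization and the second for burn-in.

\begin{theorem}[Observable confidence sequences]
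\label{thm:cs}
Suppose Assumptions~\ref{as:convex}--\ref{as:step} hold. With probability at least $1-\alpha$,
\[
    W_2^2(\rho_n,\rs)\le\widehat U^{\mathrm{dist}}_n(\alpha)
    \quad\text{and}\quad
    \bar F_n\le\widehat U^{\mathrm{sub}}_n(\alpha)
    \qquad\text{for every }n\ge1 .
\]
On the same event, $\trel\le11N\eta$ and $\tmix\le23N\eta$.
\end{theorem}

The bound on $\trel$ is a statement about the target alone. It can be inserted into any guarantee, for any sampler, that assumes a known Poincar\'e constant.

\subsection{Comparison with the ground truth}

Given $\varepsilon>0$, define
\[
    \tau_\varepsilon\coloneqq\inf\{n\ge1:\ \widehat U^{\mathrm{sub}}_n(\alpha)\le\varepsilon\}.
\]
The main run is independent of the pilots. It stops after $2\tau_\varepsilon$ steps and returns a uniformly chosen iterate from its second half. The following theorem is our main result.

\begin{theorem}[Certified stopping near the true convergence time]
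\label{thm:main}
Suppose Assumptions~\ref{as:convex}--\ref{as:step} hold, and let $4\kappa\le\varepsilon\le2/25$. Then $\tau_\varepsilon<\infty$ almost surely, and the following statements hold.
\begin{itemize}
\item[(i)] With probability at least $1-\alpha$, the conditional law $\widehat\rho$ of the returned iterate given the pilots satisfies $\KL(\widehat\rho\,\|\,\rs)\le\varepsilon$.
\item[(ii)] With probability at least $1-\alpha$, we have $N\eta\le2\max\{\eta,t_{\mathrm{sync}}\}$ and
\[
    N\le C\,N^\star\log(ed),
    \qquad
    \tau_\varepsilon\le C\,N^\star\log(ed)\log\frac e\varepsilon .
\]
\item[(iii)] The total number of stochastic gradients, including all pilots, is at most
\[
    C\,N\left(\log\frac{e}{\alpha\varepsilon}+\log\log(eN)\right).
\]
\end{itemize}
\end{theorem}

The benchmark $N^\star$ is the actual convergence time for the given objective, oracle, stepsize and starting point. No condition number or diameter appears in the comparison.

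For an illustration, take $f(x)=\norm x^2/2$ and $x_0=0$. The ex ante horizon available under convexity alone \cite{dmm} is of order $W_2^2(\rho_0,\rs)/(\eta\varepsilon)=d/(\eta\varepsilon)$, and it requires knowing that distance. Here $\trel=1$ and $\tmix\le C\log(ed)$, so the rule stops after $O(\log(ed)\log(e/\varepsilon)/\eta)$ steps without being told that $f$ is strongly convex.

The certificate also bounds the unregularized objective.

\begin{corollary}[Objective suboptimality]
\label{cor:opt}
Let $f=F/\theta$ for some $\theta>0$, and let $\bar x$ be the average of the second half of the main run. On the event of Theorem~\ref{thm:cs},
\[
    \E[F(\bar x)\mid\text{pilots}]-\min F\le2\theta\,(d\log2+\varepsilon).
\]
\end{corollary}

\begin{remark}[Scope]
The injected noise is essential to the proofs, and the comparison with the ground truth concerns convergence in law. We do not close the gap observed in \cite{albj} for SGD without injected noise. The rule uses auxiliary runs, and the numerical constants were chosen to keep the proofs short and are far too conservative for practice. We do not know whether a different rule can remove the factor $\log(ed)$, or whether the comparison extends to stepsizes of order $1/\beta$ with the chain's own invariant law as the target. \hfill$\clubsuit$
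\end{remark}


\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:valid}}

\subsubsection{Proof of Lemma~\ref{lem:gauss}}

Let $X$ start from $x$ and be driven by $B$, and let $\widetilde X$ start from $y$ and be driven by $B+h$. The difference $e=\widetilde X-X$ is absolutely continuous. Monotonicity of $\partial f$ gives $\frac d{ds}\norm{e_s}^2\le2\sqrt2\,\|\dot h_s\|\norm{e_s}$ for almost every $s$. Hence
\[
    \norm{e_t}\le\norm{x-y}+\sqrt2\int_0^t\|\dot h_s\|\,ds\le\norm{x-y}+\sqrt{2t}\,\|\dot h\|_{L^2[0,t]},
\]
which proves (i). Part (ii) follows from (i) and Lemma~\ref{lem:borell}, applied to the event $\{\Psi_t(x)\in A\}$.

For (iii), apply Lemma~\ref{lem:reverse} to the regular approximations $f_\gamma$ of Lemma~\ref{lem:mollify}, with a continuous test function $\varphi$. The flows converge, so the same inequality holds for $f$. It extends to indicators of closed sets by decreasing limits, and to Borel sets by inner regularity of $P_t(x,\cdot)$. Inequality~\eqref{eq:smoothing} follows because $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. \qed

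\subsubsection{Proof of Lemma~\ref{lem:trap}}

Compare $x$ with a nearest point of $A$. Lemma~\ref{lem:gauss}(iii) gives $P_s(x,A)\ge\Phi(a-v(x))$. By Lemma~\ref{lem:gauss}(ii), for every $u\ge0$,
\[
    \Prob\bigl(v(\Psi_s(x))\le u\bigr)\ge\Phi(a-v(x)+u)=\Prob\bigl((v(x)-a+Z)_+\le u\bigr).
\]
This is the claimed domination. \qed

\subsubsection{Proof of Theorem~\ref{thm:valid}}

Write $Q\coloneqq P_{2t}$, $\nu\coloneqq\nu_{2t}=Q(x_0,\cdot)$ and $\ell\coloneqq2\sqrt t$. Define
\[
    A\coloneqq\{x:D_t(x)\le1/20\},\qquad v(x)\coloneqq\dist(x,A)/\ell,\qquad w\coloneqq e^v .
\]
The set $A$ contains $x_0$, and it is closed by Lemma~\ref{lem:gauss}(i). For a signed measure $m$, let $\norm m_w\coloneqq\int w\,d|m|$.

\medskip\noindent\emph{Step 1: the set $A$ retains the process.}
Markov's inequality gives $\nu(A)\ge1-20\Delta(t)\ge0.95$. Couple the trajectories from $x$ and $x_0$ by common noise up to time $t$, and apply~\eqref{eq:smoothing} to the remaining time $t$. Since $\sqrt{4\pi t}\ge\ell$,
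\begin{equation}
\label{eq:small}
    \TV(Q(x,\cdot),\nu)\le D_t(x).
\end{equation}
Thus $Q(x,A)\ge0.9\ge\Phi(1.28)$ for every $x\in A$.

\medskip\noindent\emph{Step 2: contraction in the weighted norm.}
Lemma~\ref{lem:trap} with $s=2t$ gives, for every $x$,
\begin{equation}
\label{eq:drift}
    Q(w-1)(x)\le\E\bigl(e^{v(x)-1.28+Z}-1\bigr)_+\le e^{-0.78}\,w(x)\le0.46\,w(x).
\end{equation}
Since $\nu(A)\ge\Phi(1.64)$, Lemma~\ref{lem:gauss}(ii) shows that $v$ is dominated under $\nu$ by $(Z-1.64)_+$. The inequality $(e^y-1)_+\le e^{2y}/4$ then yields $\nu(w-1)\le e^{-1.28}/4\le0.07$. Next, use~\eqref{eq:small} at a nearest point of $A$, together with~\eqref{eq:smoothing} at time $2t$. This gives $\TV(Q(x,\cdot),\nu)\le1/20+v(x)/\sqrt{2\pi}$. Therefore
\begin{align*}
    \norm{Q(x,\cdot)-\nu}_w
    &\le2\,\TV(Q(x,\cdot),\nu)+Q(w-1)(x)+\nu(w-1)\\
    &\le0.17+0.8\,v(x)+0.46\,w(x)\ \le\ \tfrac56\,w(x).
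\end{align*}
The last step uses $\sup_{r\ge0}(0.17+0.8r)e^{-r}=0.8\,e^{-0.7875}<0.37$. If $m$ has total mass zero, then $mQ=\int(Q(x,\cdot)-\nu)\,m(dx)$, and so $\norm{mQ}_w\le\frac56\norm m_w$.

Iterating~\eqref{eq:drift} gives $Q^kw\le0.46^kw+2$. By invariance and Jensen's inequality, for every $K>0$,
\[
    \rs(\min\{w,K\})\le\rs\bigl(\min\{0.46^kw+2,K\}\bigr).
\]
Letting $k\to\infty$ and then $K\to\infty$ shows that $\rs(w)\le2$. Applying the contraction to $m=\delta_x-\rs$, we obtain
\begin{equation}
\label{eq:harris}
    \bigl\|Q^k(x,\cdot)-\rs\bigr\|_w\le(5/6)^k\,(w(x)+2),\qquad k\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: total variation and spectral gap.}
Take $x=x_0$ and $k=\lfloor s/(2t)\rfloor$ in~\eqref{eq:harris}. The distance $\TV(\nu_s,\rs)$ is nonincreasing in $s$, and $\log(6/5)\ge2/11$. Hence
\[
    \TV(\nu_s,\rs)\le\tfrac32\,(5/6)^k\le1.8\,e^{-s/(11t)}.
\]
This proves~\eqref{eq:valid-tv}, and $\tmix\le11t\log8\le23t$.

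If $h$ is bounded and $\rs(h)=0$, then~\eqref{eq:harris} gives $\rs(h\,Q^kh)\le4\norm h_\infty^2(5/6)^k$ for every $k$. The spectral measure of $h$ for the positive self-adjoint operator $Q$ is therefore supported in $[0,5/6]$. Such functions are dense among the centered functions in $L^2(\rs)$. It follows that $e^{-2t/\trel}\le5/6$, and so $\trel\le11t$.

\medskip\noindent\emph{Step 4: Wasserstein distance.}
Let $R_x\coloneqq\norm{\Psi_t(x)-\Psi_t(x_0)}$. For $x\in A$ we have $\Prob(R_x>\ell)\le D_t(x)\le1/2$. By Lemma~\ref{lem:gauss}(i), shifting the noise by a path $h$ changes $R_x$ by at most $\sqrt2\,\ell\,\|\dot h\|_{L^2}$. Lemma~\ref{lem:borell} shows that $R_x$ is dominated by $\ell+\sqrt2\,\ell Z_+$, so $(\E R_x^2)^{1/2}\le2\ell$. For general $x$, comparison with a nearest point of $A$ gives
\[
    \E R_x^2\le\ell^2\,(2+v(x))^2\le16\,t\,w(x).
\]
Let $(Y,Y')$ be a maximal coupling of $\nu_{2kt}$ and $\rs$, independent of $\Psi$. On $\{Y\ne Y'\}$, the laws of $Y$ and $Y'$ are the positive and negative parts of $\nu_{2kt}-\rs$. Therefore
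\[
    W_2^2(\nu_{2kt+t},\rs)
    \le\E\bigl[\mathbf 1\{Y\ne Y'\}\,(2R_Y^2+2R_{Y'}^2)\bigr]
    \le32\,t\norm{\nu_{2kt}-\rs}_w
    \le96\,t\,(5/6)^k .
\]
By Lemma~\ref{lem:gauss}(i), $W_2(\nu_s,\rs)$ is nonincreasing in $s$. For $s\ge t$, take $k=\lfloor(s-t)/(2t)\rfloor\ge s/(2t)-3/2$. Since $96\,(6/5)^{3/2}\le127$, this proves~\eqref{eq:valid-w}. \qed


\subsection{Proofs of Section~\ref{sec:sync}}

The integrations by parts below are justified because $\rs$ has exponential tails and all integrands grow at most polynomially.

\subsubsection{Proof of Lemma~\ref{lem:vector}}

Let $\mathsf Du\coloneqq\operatorname{div}u-\inner{\nabla f}{u}$, so that $\int\inner u{\nabla h}\,d\rs=-\int h\,\mathsf Du\,d\rs$. We have $\partial_i\mathsf Du=\mathsf D(\partial_iu)-(Hu)_i$. Two integrations by parts give Bochner's identity
\[
    \int(\mathsf Du)^2d\rs=\int\Bigl(\sum_{i,j}\partial_ju_i\,\partial_iu_j+u^\top Hu\Bigr)d\rs ,
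\]
and the right side is at most $\mathcal E(u)$ by Cauchy--Schwarz.

Let $\bar u\coloneqq\int u\,d\rs$. For a unit vector $z$, let $h$ be the affine function with gradient $z$ and $\rs(h)=0$. The Poincar\'e inequality gives $\rs(h^2)\le\trel$, and hence
\[
    \inner{\bar u}z^2=\Bigl(\int h\,\mathsf Du\,d\rs\Bigr)^2\le\trel\,\mathcal E(u).
\]
Thus $\norm{\bar u}^2\le\trel\,\mathcal E(u)$. Since $H\succeq0$, the Poincar\'e inequality for each coordinate also gives $\int\norm{u-\bar u}^2d\rs\le\trel\,\mathcal E(u)$. Adding the two bounds proves the lemma. \qed

\subsubsection{Proof of Theorem~\ref{thm:sync}}

Assume first that $f$ is regular. The noise is additive, so the spatial derivatives of $\Psi_t$ solve linear ordinary differential equations. By induction on their order, they are bounded by deterministic constants on bounded time intervals. Consequently, $M_t(x)$ is smooth in $x$ and continuously differentiable in $t$, and $M_t$ and these derivatives are bounded on bounded time intervals. The chain rule and the Markov property give
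\[
    M_{t+s}(x)=\E\bigl[J_s(x)^\top M_t(\Psi_s(x))\,J_s(x)\bigr].
\]
Differentiating at $s=0$ by It\^o's formula yields~\eqref{eq:pde}, with $M_0=I$.

Let $u_1,\dots,u_d$ be the columns of $M_t$. By~\eqref{eq:pde} and integration by parts,
\[
    \frac d{dt}\int\norm{M_t}^2d\rs
    =-2\sum_{j=1}^d\mathcal E(u_j)-2\int\tr(M_tHM_t^\top)\,d\rs
    \le-\frac1{\trel}\int\norm{M_t}^2d\rs .
\]
Here we used $H\succeq0$ and Lemma~\ref{lem:vector}. Hence $\int\norm{M_t}^2d\rs\le d\,e^{-t/\trel}$, and
\[
    \int\E\norm{J_t}^2d\rs=\int\tr M_t\,d\rs\le\sqrt d\,\Bigl(\int\norm{M_t}^2d\rs\Bigr)^{1/2}\le d\,e^{-t/(2\trel)} .
\]
For a fixed noise path, apply the Poincar\'e inequality to each coordinate of $x\mapsto\Psi_t(x)$:
\[
    \iint\norm{\Psi_t(y)-\Psi_t(y')}^2\rs(dy)\,\rs(dy')\le2\,\trel\int\norm{J_t}^2d\rs .
\]
Taking expectations proves the theorem for regular $f$.

For general $f$, apply this result to the approximations $f_\gamma$ of Lemma~\ref{lem:mollify}. Their flows, Gibbs densities and Poincar\'e constants converge to those of $f$, so Fatou's lemma completes the proof. \qed

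\subsubsection{Proof of Lemma~\ref{lem:times}}

If $\rs(E)=0$, then invariance gives $P_t(x,E)=0$ for almost every $x$, and Lemma~\ref{lem:gauss}(iii) extends this to every $x$. Hence, for any $t>0$, the law $\nu_{2t}$ has a density $h$ with respect to $\rs$. By self-adjointness, $\nu_{2t+s}$ has density $P_sh$. Split $h=\min\{h,K\}+(h-K)_+$. The first part has variance at most $K$, and the second has mean at most $\nu_{2t}(h>K)$. The spectral gap therefore gives
\begin{equation}
\label{eq:trunc}
    \TV(\nu_{2t+s},\rs)\le\tfrac12\sqrt K\,e^{-s/\trel}+\nu_{2t}(h>K).
\end{equation}
Letting $s\to\infty$ and then $K\to\infty$ shows that $\tmix<\infty$.

Now fix $t>\tmix$, so that $\TV(\nu_t,\rs)\le1/4$. If $A$ is closed and $\rs(A)\ge1/2$, then $\nu_t(A)\ge1/4$. With $r=2\sqrt{2t}$, Lemma~\ref{lem:gauss}(ii) gives $\nu_t(A^r)\ge\Phi(\Phi^{-1}(1/4)+2)\ge0.9$. Thus $\rs(A^r)\ge0.65$, and Lemma~\ref{lem:milman} yields $\trel\le Ct$. Letting $t\downarrow\tmix$ proves that $\trel\le C\,\tmix$.

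For the last claim, take $t=\tmix+\trel$ and $K>4$. The set $E=\{h>K\}$ satisfies $\rs(E)\le1/K$. The set $A=\{x:P_t(x,E)\le4/K\}$ is closed by~\eqref{eq:smoothing}. Invariance and Markov's inequality give $\rs(A)\ge3/4$, so $\nu_t(A)\ge1/2$. By Lemma~\ref{lem:gauss}(iii),
\[
    P_t(x,E)\le\Phi\bigl(\Phi^{-1}(4/K)+\dist(x,A)/\sqrt{2t}\bigr).
\]
By Lemma~\ref{lem:gauss}(ii), $\dist(\cdot,A)/\sqrt{2t}$ is dominated under $\nu_t$ by $Z_+$. Therefore
\[
    \nu_{2t}(E)\le\E\,\Phi\bigl(\Phi^{-1}(4/K)+Z_+\bigr).
\]
The right side depends only on $K$ and tends to zero as $K\to\infty$. Choose $K$ to make it at most $\delta/2$. Then~\eqref{eq:trunc} is at most $\delta$ for all nonnegative $s\ge\trel\log(\sqrt K/\delta)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:efficient}}

Write $\Psi_t=\Psi'\circ\Psi_{t/2}$, where $\Psi'$ is an independent copy of $\Psi_{t/2}$. Let $Y\sim\rs$ be independent of everything else, and define
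\[
    \varphi(y)\coloneqq\E\min\left\{1,\frac{\norm{\Psi'(y)-\Psi'(Y)}}{2\sqrt t}\right\}\in[0,1].
\]
Just before $\Psi'$ is applied, the two trajectories in~\eqref{eq:delta} have laws $\nu_{5t/2}$ and $\nu_{t/2}$, and they are independent of $\Psi'$. The triangle inequality for the truncated distance gives
\[
    \Delta(t)\le\nu_{5t/2}(\varphi)+\nu_{t/2}(\varphi)\le2\,\TV(\nu_{t/2},\rs)+2\,\rs(\varphi).
\]
By Theorem~\ref{thm:sync} at time $t/2$, we have $\rs(\varphi)\le\sqrt{2d\,\trel}\,e^{-t/(8\trel)}/(2\sqrt t)$. This proves~\eqref{eq:delta-upper}.

Let $t\ge t_{\mathrm{sync}}$. If $C_0$ is large enough, then the first term of~\eqref{eq:delta-upper} is at most $1/16000$ by Lemma~\ref{lem:times}, and the second is at most $\sqrt{2d}\,(ed)^{-C_0/8}\le1/16000$. The bound on $t_{\mathrm{sync}}$ follows from $\trel\le C\,\tmix$. \qed


\subsection{Proofs of Section~\ref{sec:observable}}

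\subsubsection{Proof of Lemma~\ref{lem:disc}}

A convex function of at most quadratic growth has subgradients of at most linear growth, so all second moments below are finite. Write
\[
    g_k\coloneqq g(x_k,\zeta_k),\qquad\xi_k\coloneqq g_k-\nabla f(x_k),\qquad
    a_k\coloneqq\E\norm{\nabla f(x_k)}^2,\qquad b_k\coloneqq\E\norm{g_k}^2\le a_k+\sigma^2 .
\]
For $u\in[0,\eta]$, define the interpolated iterate and its linearization error by
\[
    y_u\coloneqq x_k-ug_k+\sqrt2\,(B_{k\eta+u}-B_{k\eta}),
    \qquad
    R_u\coloneqq f(y_u)-f(x_k)-\inner{\nabla f(x_k)}{y_u-x_k}.
\]
Assumption~\ref{as:step} implies $\eta\beta\le1/4$, and we have $\Lambda\sqrt{b_k}\le b_k/8+2\Lambda^2$. Assumption~\ref{as:convex} therefore gives
\[
    \E R_u\le\frac\beta2(\eta^2b_k+2\eta d)+\Lambda\bigl(\eta\sqrt{b_k}+\sqrt{2\eta d}\bigr)
    \le r_k\coloneqq\frac{\eta b_k}4+\omega,
\]
where $\omega\coloneqq\eta\beta d+2\eta\Lambda^2+\Lambda\sqrt{2\eta d}$. In particular,
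\begin{equation}
\label{eq:descent}
    \E f(x_{k+1})\le\E f(x_k)-\eta a_k+r_k .
\end{equation}

\medskip\noindent\emph{Step 1: the accumulated error.}
By convexity at $x_0$,
\[
    \E f(x_n)-f(x_0)\ge-\eta\sum_{k<n}\inner{\nabla f(x_0)}{\E\nabla f(x_k)}\ge-\eta\sum_{k<n}\Bigl(G^2+\frac{a_k}4\Bigr).
\]
Combine this with the sum of~\eqref{eq:descent} over $k<n$ and with $a_k\ge b_k-\sigma^2$. We obtain
\[
    \sum_{k<n}\frac{\eta b_k}2\le n\Bigl(\eta G^2+\frac34\eta\sigma^2+\omega\Bigr).
\]
Hence the nonnegative numbers $\kappa_k\coloneqq\eta\sigma^2+2r_k$ satisfy
\begin{equation}
\label{eq:kappa-sum}
    \sum_{k<n}\kappa_k\le n\Bigl(\eta G^2+\frac74\eta\sigma^2+3\omega\Bigr)\le n\kappa .
\end{equation}

\medskip\noindent\emph{Step 2: distance to the diffusion.}
Let $X_u\coloneqq\Psi_{k\eta+u}(x_0)$ and $e_u\coloneqq X_u-y_u$. For almost every $u$ we have $\dot e_u=g_k-p_u$ with $p_u\in\partial f(X_u)$. Convexity gives
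\[
    -\inner{p_u}{e_u}\le f(y_u)-f(X_u),
    \qquad
    \inner{\nabla f(x_k)}{e_u}\le f(X_u)-f(x_k)-\inner{\nabla f(x_k)}{y_u-x_k}.
\]
Therefore $\frac d{du}\norm{e_u}^2\le2R_u+2\inner{\xi_k}{e_u}$. The vector $e_u-u\xi_k$ is a function of $B$ and $\zeta_0,\dots,\zeta_{k-1}$, and $\xi_k$ is centered given these variables. Thus $\E\inner{\xi_k}{e_u}\le u\sigma^2$. Integrating over $[0,\eta]$ yields $\E\norm{e_\eta}^2\le\E\norm{e_0}^2+\eta\kappa_k$. Summing over $k<n$ and using~\eqref{eq:kappa-sum} proves the first claim.

\medskip\noindent\emph{Step 3: average suboptimality.}
This step follows \cite{dmm}. Let $\widetilde\rho_k$ be the law of $x_k-\eta g_k$. Couple $x_k$ optimally with $Y\sim\rs$, independently of $\zeta_k$. Expanding $\E\norm{x_k-\eta g_k-Y}^2$ and using convexity,
\[
    2\eta\bigl(\E f(x_k)-\rs(f)\bigr)\le W_2^2(\rho_k,\rs)-W_2^2(\widetilde\rho_k,\rs)+\eta^2b_k .
\]
With $\mathcal H(\rho)\coloneqq\int\rho\log\rho$, Lemma~\ref{lem:heat} gives
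\[
    2\eta\bigl(\mathcal H(\rho_{k+1})-\mathcal H(\rs)\bigr)\le W_2^2(\widetilde\rho_k,\rs)-W_2^2(\rho_{k+1},\rs).
\]
Add these two inequalities to $2\eta$ times~\eqref{eq:descent}. Since $b_k-2a_k\le\sigma^2$,
\[
    2\eta\,\KL(\rho_{k+1}\,\|\,\rs)\le W_2^2(\rho_k,\rs)-W_2^2(\rho_{k+1},\rs)+\eta\kappa_k .
\]
Sum over $n\le k<2n$, apply~\eqref{eq:kappa-sum} with $2n$ in place of $n$, and divide by $2n\eta$. \qed

\subsubsection{Proof of Theorem~\ref{thm:cs}}

Let $t_j\coloneqq2^j\eta$ and $\alpha_j\coloneqq\alpha/(j(j+1))$, and let $p_j$ be the expected score at stage $j$. Apply Lemma~\ref{lem:disc} to both runs of a pilot pair, using the Brownian increments after time $2t_j$ for the second run. The two corresponding diffusions are those in~\eqref{eq:delta}, so
\begin{equation}
\label{eq:score}
    |p_j-\Delta(t_j)|\le\frac{\sqrt{3\kappa t_j}+\sqrt{\kappa t_j}}{2\sqrt{t_j}}\le\frac1{2000}.
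\end{equation}
If $\Delta(t_j)>1/400$, then $p_j>1/500$. The scores are i.i.d.\ and lie in $[0,1]$. By the multiplicative Chernoff bound, stage $j$ then passes with probability at most
\[
    \exp\left(-m_j\frac{(p_j-1/800)^2}{2p_j}\right)\le e^{-m_j/8000}\le\alpha_j .
\]
Since $\sum_j\alpha_j=\alpha$, with probability at least $1-\alpha$ either $N=\infty$ or $\Delta(N\eta)\le1/400$.

In the first case there is nothing to prove. In the second, apply Theorem~\ref{thm:valid} with $t=N\eta$. This gives the bounds on $\trel$ and $\tmix$. For $n\ge N$, together with Lemma~\ref{lem:disc}, it also gives
\[
    W_2^2(\rho_n,\rs)\le2\,W_2^2(\rho_n,\nu_{n\eta})+2\,W_2^2(\nu_{n\eta},\rs)\le\widehat U_n^{\mathrm{dist}}(\alpha).
\]
Finally, $\bar F_n\le\kappa+\widehat U_n^{\mathrm{dist}}(\alpha)/(2n\eta)\le\widehat U_n^{\mathrm{sub}}(\alpha)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

If $t_j\ge t_{\mathrm{sync}}$, then Theorem~\ref{thm:efficient} and~\eqref{eq:score} give $p_j\le1/8000+1/2000=1/1600$. By the Chernoff bound, stage $j$ fails with probability at most $e^{-m_j/4800}\le\alpha_j$. Since $\alpha_j\to0$, we have $N<\infty$ almost surely. Because $2\kappa\le\varepsilon/2$,
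\begin{equation}
\label{eq:tau}
    \tau_\varepsilon\le\lceil11N\log(254/\varepsilon)\rceil<\infty .
\end{equation}

For (i), the main run is independent of the pilots. Hence $\widehat\rho$ is the average of $\rho_k$ over $\tau_\varepsilon<k\le2\tau_\varepsilon$. On the event of Theorem~\ref{thm:cs}, convexity gives $\KL(\widehat\rho\,\|\,\rs)\le\bar F_{\tau_\varepsilon}\le\varepsilon$. By Pinsker's inequality, this also shows that $N^\star<\infty$.

For (ii), the first stage with $t_j\ge t_{\mathrm{sync}}$ passes with probability at least $1-\alpha$. In that case $N\eta\le2\max\{\eta,t_{\mathrm{sync}}\}$. To compare with $N^\star$, put $t=N^\star\eta$. By~\eqref{eq:smoothing} and Lemma~\ref{lem:disc},
\[
    \TV(\nu_{2t},\rs)\le\TV(\nu_tP_t,\rho_{N^\star}P_t)+\TV(\rho_{N^\star}P_t,\rs)
    \le\sqrt{\frac{\kappa}{4\pi}}+\frac15\le\frac14 .
\]
Thus $\tmix\le2N^\star\eta$, and Theorem~\ref{thm:efficient} yields $t_{\mathrm{sync}}\le CN^\star\eta\log(ed)$. Since $N^\star\ge1$, this proves the bound on $N$. The bound on $\tau_\varepsilon$ follows from~\eqref{eq:tau}.

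For (iii), let $J=\log_2N$. The pilots use $\sum_{j\le J}4\cdot2^jm_j\le8Nm_J$ gradients, and the main run uses $2\tau_\varepsilon$. The definition of $m_J$ and~\eqref{eq:tau} give the claim. \qed

\subsubsection{Proof of Corollary~\ref{cor:opt}}

Since $f$ is convex and $e^{-f}$ is integrable, $f$ attains its minimum. After translating and subtracting a constant, assume that $\min f=f(0)=0$. Then $f(x/2)\le f(x)/2$, so $\int e^{-f/2}\le2^d\int e^{-f}$. Equivalently, $\rs(e^{f/2})\le2^d$. The Donsker--Varadhan inequality gives
\[
    \tfrac12\,\rho_k(f)\le\KL(\rho_k\,\|\,\rs)+d\log2 .
\]
Average over $\tau_\varepsilon<k\le2\tau_\varepsilon$, apply Jensen's inequality to $\bar x$, and multiply by $2\theta$. \qed


\section{Supporting Lemmas}
\label{sec:support}

The first four statements are quoted from the literature.

\begin{lemma}[Gaussian isoperimetry \cite{borell}]
\label{lem:borell}
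Let $E,E'$ be measurable sets of continuous paths on $[0,t]$, and let $u\ge0$. Suppose that $E+h\subseteq E'$ for every absolutely continuous $h$ with $h(0)=0$ and $\|\dot h\|_{L^2[0,t]}\le u$. Then a standard Brownian motion satisfies $\Prob(B\in E')\ge\Phi(\Phi^{-1}(\Prob(B\in E))+u)$.
\end{lemma}

\begin{lemma}[Reverse isoperimetry \cite{bgl}, building on \cite{bl}]
\label{lem:reverse}
Let $P_t$ be the semigroup of~\eqref{eq:sde} for a smooth convex potential. For every measurable $\varphi:\R^d\to[0,1]$, every $t>0$ and all $x,y$,
\[
    P_t\varphi(y)\ge\Phi\bigl(\Phi^{-1}(P_t\varphi(x))-\norm{x-y}/\sqrt{2t}\bigr).
\]
\end{lemma}

\begin{lemma}[Concentration implies a spectral gap \cite{milman09,milman11}]
\label{lem:milman}
Let $\rho$ be a log-concave probability measure on $\R^d$, and let $r>0$. Suppose that $\rho(A^r)\ge0.65$ for every closed set $A$ with $\rho(A)\ge1/2$. Then the Poincar\'e constant of $\rho$ is at most $Cr^2$.
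\end{lemma}

\begin{lemma}[Entropy along the heat flow {\cite[Lemma~5]{dmm}}]
\label{lem:heat}
Let $\rho,\rho'$ be probability measures with finite second moments, with $\mathcal H(\rho')<\infty$, and let $\rho^+=\rho*\mathcal N(0,2\eta I)$. Then
\[
    2\eta\bigl(\mathcal H(\rho^+)-\mathcal H(\rho')\bigr)\le W_2^2(\rho,\rho')-W_2^2(\rho^+,\rho').
\]
\end{lemma}

\begin{lemma}[Regular approximation]
\label{lem:mollify}
Suppose Assumption~\ref{as:convex} holds. For $\gamma>0$, let $f_\gamma(x)\coloneqq\E f(x+\gamma Z_0)$ with $Z_0\sim\mathcal N(0,I)$, and let $c_\gamma\coloneqq\beta\gamma^2d/2+\Lambda\gamma\sqrt d$. Then $f_\gamma$ is convex and regular, and its flow satisfies
\[
    \norm{\Psi^\gamma_t(x)-\Psi_t(x)}^2\le2c_\gamma t
\]
for every $x$ and every noise path. As $\gamma\to0$, the ratio of the Gibbs densities of $f_\gamma$ and $f$ tends to $1$ uniformly, and the Poincar\'e constant for $f_\gamma$ tends to $\trel$.
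\end{lemma}
\begin{proof}
Convexity is preserved by averaging. Jensen's inequality and Assumption~\ref{as:convex} give $0\le f_\gamma-f\le c_\gamma$. A partial derivative of $f_\gamma$ of order $k\ge2$ equals $\gamma^{-k}\,\E[f(x+\gamma Z_0)\,q(Z_0)]$ for a Hermite polynomial $q$ of degree $k$. Since $q$ is orthogonal to affine functions, we may subtract $f(x)+\gamma\inner{\nabla f(x)}{Z_0}$ from $f(x+\gamma Z_0)$. Assumption~\ref{as:convex} then bounds the derivative uniformly in $x$.

Write $X=\Psi_t(x)$ and $X'=\Psi^\gamma_t(x)$. The subgradient inequalities for $f$ and $f_\gamma$ give, for almost every $t$,
\[
    \frac d{dt}\norm{X-X'}^2\le2\bigl(f(X')-f(X)\bigr)+2\bigl(f_\gamma(X)-f_\gamma(X')\bigr)\le2c_\gamma .
\]
Finally, the ratio of the normalized Gibbs densities lies in $[e^{-c_\gamma},e^{c_\gamma}]$. Variances and Dirichlet forms therefore change by at most a factor $e^{c_\gamma}$, and the Poincar\'e constants differ by at most a factor $e^{2c_\gamma}$.
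\end{proof}

\end{document}
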